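\documentclass[12pt]{article}

\usepackage{fullpage,setspace,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\tilde{\widetilde}
\def\hat{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Sketched Least Squares with Heteroskedastic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression on $n$ observations can be replaced by a regression on a random sketch of size $m$. Lee and Ng (2022) showed that the sketched estimator is asymptotically normal, with the sandwich variance under Bernoulli sampling and the homoskedastic variance under countsketch. Existing proofs of the countsketch result rest on limit theory for degenerate $U$-statistics. This paper gives an elementary proof under the same assumptions. Its one moment calculation is the variance of the squared length of a sketched vector, which is needed in any case to control the sketched Gram matrix. The proof holds the data fixed, treats least squares and two-stage least squares together, and applies to projections with independent, centered, isotropic columns whose lengths are not too dispersed. A counterexample shows that such a restriction is needed, so that Lee and Ng's extension to general random projections requires a correction.
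\end{abstract}

\onehalfspacing

\section{Introduction}

When a data set has too many rows to be handled comfortably, one can multiply it by a random matrix and run the regression on the resulting \emph{sketch}. Worst-case guarantees for this procedure go back to \citet{dmm} and \citet{sarlos} and are surveyed in \citet{woodruff}, while \citet{mmy} and \citet{dl} study its statistical accuracy. Inference also calls for a limiting distribution. This is more delicate for the countsketch of \citet{ccf} and \citet{cw} than for schemes with independent rows. \citet{aar} derive a limit with the data and the sketch size $m$ held fixed. \citet{LN} let $m$ grow with the sample size $n$ and find that countsketch yields the homoskedastic variance even when the errors are heteroskedastic. They invoke the central limit theorem of \citet{hall} for degenerate $U$-statistics, itself a consequence of the martingale central limit theorem. To apply it, they compute the second and fourth moments of a kernel and the second moment of its contraction. \citet{wzd} obtain data-conditional limits for many schemes. Their treatment of countsketch and sparse sign embeddings again proceeds through moment calculations for a weighted degenerate $U$-statistic.

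This paper proves the main theorem of \citet{LN}, their Theorem~2.2, without any limit theorem for dependent variables.\footnote{References to their results follow the numbering of the arXiv version.} We reveal the columns of the sketching matrix one at a time. Each new column changes the sketching error by its inner product with \emph{the sketch of a fixed vector}. The length of that sketch determines the conditional variance of the change and also bounds its size. So the familiar fact that sketching nearly preserves lengths gives all that is needed for normality, and a Taylor expansion finishes the proof. Neither the contraction nor the fourth moment of a kernel has to be computed. The same proof covers two-stage least squares (2SLS) and a broad class of projections.

The tools are classical. The Taylor expansion is the replacement argument of \citet{lindeberg}, which \citet{levy} carried over to martingale differences. Revealing one variable at a time underlies the theorems of \citet{hall} and \citet{dejong}, and is applied to inner products of high-dimensional vectors by \citet{bs} and \citet{ps}, among others. The variance bound for sketched lengths is of the kind found in \citet{ams} and \citet{tz}, and in Lemma~A.3 of \citet{LN}; it is proved again here. Conditioning on the data follows \citet{aar} and \citet{wzd}. Our contribution is to reduce both error terms in Lindeberg's argument to this single variance bound, and to identify the condition that general projections must satisfy.

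Throughout, $\norm{x}$ is the Euclidean norm and $\norm{x}_4^4:=\sum_i x_i^4$, so that $\norm{x}^4\le n\norm{x}_4^4$ for $x\in\mathbb R^n$. The columns of the sketching matrix $\Pi$ are $\pi_1,\ldots,\pi_n$, and $\psi_i:=\norm{\pi_i}^2-1$. The symbols $\rightarrow_p$, $\rightarrow_d$, $o_p$ and $O_p$ have their usual meanings as $n\to\infty$. Normal limits may be degenerate. An estimator is set to zero when an inverse in its definition does not exist.

\section{Sketched Least Squares under Heteroskedasticity}\label{sec:ols}

The regression model is
\[
y_i=X_i^T\beta_0+e_i,\qquad i=1,\ldots,n,
\]
with $X_i\in\mathbb R^p$, or $y=X\beta_0+e$ after stacking the observations. With $\tilde y:=\Pi y$ and $\tilde X:=\Pi X$, the full sample and sketched estimators are
\[
\hat\beta_{OLS}:=(X^TX)^{-1}X^Ty,\qquad
\tilde\beta_{OLS}:=(\tilde X^T\tilde X)^{-1}\tilde X^T\tilde y .
\]
The sandwich and homoskedastic variances are
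\[
V_1:=[\E(X_iX_i^T)]^{-1}\E(e_i^2X_iX_i^T)[\E(X_iX_i^T)]^{-1},\qquad
V_0:=\E(e_i^2)[\E(X_iX_i^T)]^{-1}.
\]
We work under the conditions of \citet{LN}.

\begin{assumption}\label{as:ols}
\leavevmode
\begin{itemize}
\item[(i)] The pairs $(y_i,X_i)$, $i\ge1$, are i.i.d., and $p$ is fixed.
\item[(ii)] $y_i$ and $X_i$ have finite fourth moments, $\E(X_iX_i^T)$ is non-singular, and $\E(X_ie_i)=0$.
\item[(iii)] $\Pi$ is drawn independently of the data.
\item[(iv)] $m=m_n\to\infty$ and $m/n\to0$.
\end{itemize}
\end{assumption}

Under Bernoulli sampling (BS), $\Pi=\sqrt{n/m}\,\mathrm{diag}(B_1,\ldots,B_n)$, where the $B_i$ are independent Bernoulli variables with mean $m/n$. Under countsketch (CS), the columns $\pi_i$ are independent and uniformly distributed on the $2m$ signed coordinate vectors of $\mathbb R^m$.

\begin{theorem}[\citealp{LN}]\label{thm:ols}
Suppose that Assumption~\ref{as:ols} is satisfied. Then
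\begin{itemize}
\item[(i)] $m^{1/2}(\tilde\beta_{OLS}-\hat\beta_{OLS})\rightarrow_d N(0,V_1)$ for BS;
\item[(ii)] $m^{1/2}(\tilde\beta_{OLS}-\hat\beta_{OLS})\rightarrow_d N(0,V_0)$ for CS.
\end{itemize}
\end{theorem}

Appendix~\ref{app:main} contains the proof. We record here the two identities it uses and explain the idea. What matters is the error in sketching the inner product of $u=Xc$ and $v=e$, for $c\in\mathbb R^p$. Given any $u,v\in\mathbb R^n$, define $a_i\in\mathbb R^n$ by
\[
a_{ij}:=(u_iv_j+u_jv_i)/n\quad\text{for } j<i,\qquad a_{ij}:=0\quad\text{for } j\ge i,
\]
and put
\[
b_i:=\Pi a_i,\qquad D_i:=\sqrt m\,\pi_i^Tb_i .
\]
Grouping the terms of $\sum_{i,j}u_iv_j\pi_i^T\pi_j$ by their larger index gives
\begin{equation}\label{eq:dec}
S_n(u,v):=\frac{\sqrt m}{n}\left(u^T\Pi^T\Pi v-u^Tv\right)
=\frac{\sqrt m}{n}\sum_{i=1}^n\psi_iu_iv_i+\sum_{i=1}^nD_i ,
\end{equation}
and expanding the squares $a_{ij}^2$ gives
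\begin{equation}\label{eq:var}
s_n^2:=\sum_{i=1}^n\norm{a_i}^2
=\frac{\norm{u}^2\norm{v}^2+(u^Tv)^2}{n^2}-\frac{2}{n^2}\sum_{i=1}^nu_i^2v_i^2 .
\end{equation}

For BS, the columns are orthogonal and every $D_i$ is zero. What remains in \eqref{eq:dec} is a sum of independent terms with variance close to $n^{-1}\sum_iu_i^2v_i^2$, which leads to $V_1$.

For CS, every $\psi_i$ is zero instead. The vector $b_i$ depends only on the columns before the $i$-th, and $D_i$ is $\sqrt m$ times a randomly chosen coordinate of $b_i$ with a random sign. Given the earlier columns, $D_i$ therefore has mean zero and variance $\norm{b_i}^2$, and $|D_i|\le\sqrt m\norm{b_i}$. Since $b_i$ is the sketch of $a_i$, its length is close to $\norm{a_i}$, which is typically of order $n^{-1/2}$. The increments thus have nearly non-random variances and are typically no larger than a multiple of $\sqrt{m/n}$. They can be replaced one by one with normal variables of total variance $s_n^2$. Heteroskedasticity enters \eqref{eq:var} only through the last term, which is $O(n^{-1})$, and this leads to $V_0$.

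\section{The Sketching Error for General Projections}\label{sec:proj}

\subsection{Isotropic Projection (IP)}

The proof uses only the following properties of countsketch.

\begin{assumption}[IP]\label{as:ip}
The columns of $\Pi\in\mathbb R^{m\times n}$ are independent, and
\begin{itemize}
\item[(i)] $\E(\pi_i)=0$ and $\E(\pi_i\pi_i^T)=I_m/m$ for every $i$;
\item[(ii)] $\kappa_n:=\max_i\E\norm{\pi_i}^4$ satisfies $m\kappa_n/n\to0$.
\end{itemize}
\end{assumption}

Countsketch and sparse sign embeddings have $\kappa_n=1$. Gaussian projections have $\kappa_n=1+2/m$. Independent centered entries with variance $1/m$ and fourth moments uniformly $O(1/m)$ give $\kappa_n=O(1)$. In all these cases, part (ii) says only that $m/n\to0$.

\begin{theorem}\label{thm:ip}
Suppose that $\Pi$ satisfies IP and $m\to\infty$.
\begin{itemize}
\item[(i)] For each $n$, let $u,v\in\mathbb R^n$ be non-random vectors such that $\norm{u}_4^4+\norm{v}_4^4=O(n)$ and $n^{-2}\{\norm{u}^2\norm{v}^2+(u^Tv)^2\}\to\sigma^2$. Then $S_n(u,v)\rightarrow_dN(0,\sigma^2)$.
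\item[(ii)] Under Assumption~\ref{as:ols}, $m^{1/2}(\tilde\beta_{OLS}-\hat\beta_{OLS})\rightarrow_dN(0,V_0)$.
\end{itemize}
\end{theorem}

Like the limit theorems of \citet{LN}, this result does not cover the subsampled randomized Hadamard transform, whose columns are dependent. For that scheme, see \citet{wzd}.

\subsection{Random Projection (RP)}\label{sec:rp}

This subsection is not needed for Theorem~\ref{thm:ols}. In their Theorem~3.3(ii), \citet{LN} state the limit $N(0,V_0)$ for every $\Pi$ with i.i.d.\ columns in a class they call RP. The class is defined entry by entry: for $k\ne\ell$, $i\ne j$ and $i'\ne j'$,
\begin{equation}\label{eq:rp}
\begin{gathered}
\E(\Pi_{ki})=0,\qquad \E(\Pi_{ki}^2)=m^{-1},\qquad \max_{k,i}\E(\Pi_{ki}^4)=O(m^{-1}),\\
\E(\Pi_{ki}\Pi_{kj})=0,\qquad \E(\Pi_{ki}^2\Pi_{kj}^2)=m^{-2},\qquad
\E(\Pi_{ki}\Pi_{kj}\Pi_{\ell i'}\Pi_{\ell j'})=0 .
\end{gathered}
\end{equation}
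The proof of their Lemma~A.3 uses $\E(\psi_i^2)=O(1)$, that is, $\kappa_n=O(1)$. However, \eqref{eq:rp} guarantees only $\kappa_n=O(m)$, and the difference matters.

\begin{theorem}\label{thm:rp}
Let $m\to\infty$ and $m/n\to0$.
\begin{itemize}
\item[(i)] An RP matrix with i.i.d.\ columns satisfies Assumption~\ref{as:ip}(i) and has $\kappa_n=O(m)$. In particular, it satisfies IP if $\kappa_n=O(1)$ or if $m^2/n\to0$.
\item[(ii)] Let $1\le\lambda_n=O(m)$ and $\limsup m\lambda_n/n>1$. There exist an RP matrix with i.i.d.\ columns and $\kappa_n=\lambda_n$, and data satisfying Assumption~\ref{as:ols}, for which $m^{1/2}(\tilde\beta_{OLS}-\hat\beta_{OLS})$ does not converge in distribution to $N(0,V_0)$.
\end{itemize}
\end{theorem}

By part (i), Theorem~\ref{thm:ip} includes every case to which the original argument applies. By part (ii), the condition $m\kappa_n/n\to0$ cannot be weakened to $m\kappa_n/n=O(1)$. Taking $\lambda_n$ to be a large multiple of $m$, we see that the limit holds for \emph{all} RP matrices with i.i.d.\ columns if and only if $m^2/n\to0$. The counterexample discards most observations before projecting the rest, which \eqref{eq:rp} does not rule out.

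\section{Two-Stage Least Squares}\label{sec:2sls}

Now allow the regressors to be endogenous, and let $Z_i\in\mathbb R^q$ be instruments, with $\tilde Z:=\Pi Z$. Write $F(P,Q):=(P^TQ^{-1}P)^{-1}P^TQ^{-1}$ and
\[
A:=F\big(\E(Z_iX_i^T),\E(Z_iZ_i^T)\big),\quad
\hat A_n:=F\Big(\frac{Z^TX}{n},\frac{Z^TZ}{n}\Big),\quad
\tilde A_n:=F\Big(\frac{\tilde Z^T\tilde X}{n},\frac{\tilde Z^T\tilde Z}{n}\Big).
\]
The two estimators are $\hat\beta_{2SLS}:=\hat A_nZ^Ty/n$ and $\tilde\beta_{2SLS}:=\tilde A_n\tilde Z^T\tilde y/n$. The sandwich variance is $W_1:=A\,\E(e_i^2Z_iZ_i^T)A^T$, and its homoskedastic counterpart is
\[
W_0:=\E(e_i^2)\,A\,\E(Z_iZ_i^T)A^T
=\E(e_i^2)\big[\E(X_iZ_i^T)[\E(Z_iZ_i^T)]^{-1}\E(Z_iX_i^T)\big]^{-1}.
\]

\begin{assumption}\label{as:iv}
\leavevmode
\begin{itemize}
\item[(i)] The triples $(y_i,X_i,Z_i)$, $i\ge1$, are i.i.d.\ with finite fourth moments, and $p\le q$ are fixed.
\item[(ii)] $\E(Z_iZ_i^T)$ is non-singular, $\E(Z_iX_i^T)$ has rank $p$, and $\E(Z_ie_i)=0$.
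\item[(iii)] $\Pi$ is drawn independently of the data.
\item[(iv)] $m=m_n\to\infty$ and $m/n\to0$.
\end{itemize}
\end{assumption}

These are again the conditions of \citet{LN}, where the non-singularity of $\E(Z_iZ_i^T)$ is implicit in the definition of $A$.

\begin{theorem}\label{thm:iv}
Suppose that Assumption~\ref{as:iv} is satisfied. Then
\begin{itemize}
\item[(i)] $m^{1/2}(\tilde\beta_{2SLS}-\hat\beta_{2SLS})\rightarrow_d N(0,W_1)$ for BS;
\item[(ii)] $m^{1/2}(\tilde\beta_{2SLS}-\hat\beta_{2SLS})\rightarrow_d N(0,W_0)$ for IP, and in particular for CS.
\end{itemize}
Both limits hold conditionally on almost every data sequence, and also unconditionally.
\end{theorem}

The unconditional statement is their Theorem~4.4, with the correction of Section~\ref{sec:rp}. Least squares is the case $Z_i=X_i$, in which $W_1=V_1$ and $W_0=V_0$. The proof uses the i.i.d.\ assumption only through the strong law of large numbers, so the theorem also holds for stationary ergodic data.

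\appendix

\section{Appendix: Proofs for OLS and 2SLS}\label{app:main}

We begin with the variance bound for sketched lengths.

\begin{lemma}\label{lem:length}
Under BS or IP, for all large $n$ and every non-random $x\in\mathbb R^n$,
\[
\E\norm{\Pi x}^2=\norm{x}^2,\qquad
\Var\big(\norm{\Pi x}^2\big)\le\frac{3n}{m}\norm{x}_4^4 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Expand
\[
\norm{\Pi x}^2-\norm{x}^2=\sum_i x_i^2\psi_i+2\sum_{j<i}x_ix_j\,\pi_i^T\pi_j .
\]
The $\psi_i$ are independent and centered. Under BS, the second sum vanishes and $\E(\psi_i^2)=n/m-1$. Under IP, all terms are centered and uncorrelated, because the product of an off-diagonal term with any other term is linear in some column. As $\E(\psi_i^2)\le\kappa_n$ and $\E[(\pi_i^T\pi_j)^2]=1/m$, the variance is at most $\kappa_n\norm{x}_4^4+2\norm{x}^4/m$. Finally, $\norm{x}^4\le n\norm{x}_4^4$, and $\kappa_n\le n/m$ for large $n$.
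\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}(i)]
We have $\sum_iu_i^2v_i^2=O(n)$. Hence the first term on the right of \eqref{eq:dec} has mean zero and variance $O(m\kappa_n/n)=o(1)$, and $s_n^2\to\sigma^2$ by \eqref{eq:var}. It remains to compare $\sum_iD_i$ with $N(0,s_n^2)$.

The vector $b_i$ is a function of $\pi_1,\ldots,\pi_{i-1}$, and $\E(b_ib_i^T)=\norm{a_i}^2I_m/m$. Thus $D_i=\sqrt m\,\pi_i^Tb_i$ pairs two independent isotropic vectors. Averaging over one or the other gives
\begin{equation}\label{eq:iso}
\E(D_i\mid b_i)=0,\qquad
\E(D_i^2\mid b_i)=\norm{b_i}^2,\qquad
\E(D_i^2\mid\pi_i)=\norm{a_i}^2\norm{\pi_i}^2 .
\end{equation}
Since $\sum_i\norm{a_i}_4^4\le8n^{-4}\norm{u}_4^4\norm{v}_4^4=O(n^{-2})$, Lemma~\ref{lem:length} with $x=a_i$ yields
\begin{equation}\label{eq:second}
\sum_i\E\big|\norm{b_i}^2-\norm{a_i}^2\big|
\le\Big\{n\sum_i\Var\big(\norm{b_i}^2\big)\Big\}^{1/2}=O(m^{-1/2}),
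\end{equation}
as well as $\sum_i\E\norm{b_i}^4\le4n\sum_i\norm{a_i}_4^4=O(n^{-1})$. Next, $|D_i|^3\le\sqrt m\,(|D_i|\norm{\pi_i})(|D_i|\norm{b_i})$, so the Cauchy--Schwarz inequality and \eqref{eq:iso} give
\begin{equation}\label{eq:third}
\sum_i\E|D_i|^3
\le\sqrt m\,\big(\kappa_ns_n^2\big)^{1/2}\Big(\sum_i\E\norm{b_i}^4\Big)^{1/2}
=O\big(\sqrt{m\kappa_n/n}\big).
\end{equation}

Take $G_i\sim N(0,\norm{a_i}^2)$, independent of each other and of $\Pi$. Because $\E(D_i^2)=\norm{a_i}^2$, we have $\E|G_i|^3\le2\norm{a_i}^3\le2\E|D_i|^3$. Let $f(x)$ be $\cos(tx)$ or $\sin(tx)$, and put $R_i:=\sum_{j<i}D_j+\sum_{j>i}G_j$. Then
\[
f\Big(\sum_iD_i\Big)-f\Big(\sum_iG_i\Big)=\sum_i\big\{f(R_i+D_i)-f(R_i+G_i)\big\}.
\]
Expand each summand to second order about $R_i$. The pair $(\pi_i,G_i)$ is independent of $(R_i,b_i)$. So the linear terms have mean zero, and the quadratic terms contribute $\frac12\E[f''(R_i)(\norm{b_i}^2-\norm{a_i}^2)]$. The remainder is at most $|t|^3(|D_i|^3+|G_i|^3)/6$ in absolute value. Therefore
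\[
\Big|\E f\Big(\sum_iD_i\Big)-\E f\Big(\sum_iG_i\Big)\Big|
\le\frac{t^2}{2}\sum_i\E\big|\norm{b_i}^2-\norm{a_i}^2\big|+\frac{|t|^3}{2}\sum_i\E|D_i|^3,
\]
which tends to zero by \eqref{eq:second} and \eqref{eq:third}. As $\sum_iG_i\sim N(0,s_n^2)$, the characteristic function of $\sum_iD_i$ converges to that of $N(0,\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ols}, \ref{thm:ip}(ii) and \ref{thm:iv}]
It is enough to prove Theorem~\ref{thm:iv}, since the other two statements follow on setting $Z_i=X_i$. By independence of $\Pi$ from the data and bounded convergence, it is enough to prove the conditional limits.

Let $g_i:=Z_ie_i$, which has a finite second moment. Fix a data sequence along which the sample moments of $(e_i,X_i,Z_i)$ up to order four converge to their expectations, as do the sample means of $\norm{g_i}^21\{\norm{g_i}>K\}$ for every integer $K$. By the strong law, almost every sequence qualifies. From now on only $\Pi$ is random.

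Apply Lemma~\ref{lem:length} to sums and differences of columns of $(X,Z)$. By polarization and Chebyshev's inequality, $(\tilde Z^T\tilde X-Z^TX)/n$ and $(\tilde Z^T\tilde Z-Z^TZ)/n$ are $O_p(m^{-1/2})$. The map $F$ is defined and Lipschitz near the population moments. Hence $\hat A_n\to A$, the matrix $\tilde A_n$ exists with probability tending to one, and $\tilde A_n-\hat A_n=O_p(m^{-1/2})$. With $\hat g_n:=Z^Te/n$ and $\tilde g_n:=Z^T\Pi^T\Pi e/n$,
\[
\sqrt m\,(\tilde\beta_{2SLS}-\hat\beta_{2SLS})
=\tilde A_n\sqrt m\,(\tilde g_n-\hat g_n)+\sqrt m\,(\tilde A_n-\hat A_n)\,\hat g_n .
\]
The last term is $o_p(1)$ because $\hat g_n\to0$. By Slutsky's theorem and the Cram\'er--Wold device, we need only find the limit of $\sqrt m\,c^T(\tilde g_n-\hat g_n)=S_n(Zc,e)$ for each unit vector $c\in\mathbb R^q$.

Under IP, Theorem~\ref{thm:ip}(i) applies with $u=Zc$ and $v=e$. Since $u^Tv/n\to0$, the limiting variance is $\E(e_i^2)\,c^T\E(Z_iZ_i^T)c$. This gives $W_0$.

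Under BS, $S_n(Zc,e)=\sum_i\xi_i$, where the $\xi_i:=\sqrt m\,\psi_i\,c^Tg_i/n$ are independent and centered, with
\[
\E(\xi_i^2)=(1-m/n)(c^Tg_i)^2/n,\qquad |\xi_i|\le\norm{g_i}/\sqrt m .
\]
The sum of the variances tends to $c^T\E(e_i^2Z_iZ_i^T)c$. For $\varepsilon>0$, any integer $K$ and all large $n$,
\[
\sum_i\E\big(\xi_i^21\{|\xi_i|>\varepsilon\}\big)
\le\frac1n\sum_i\norm{g_i}^21\{\norm{g_i}>K\}.
\]
The right side converges to its population mean, which is arbitrarily small for large $K$. So Lindeberg's condition holds, and the Lindeberg--Feller theorem for independent summands gives the limit $N(0,c^T\E(e_i^2Z_iZ_i^T)c)$. This gives $W_1$.
\end{proof}

\section{Appendix: Proofs for the RP Class}\label{app:rp}

\begin{proof}[Proof of Theorem~\ref{thm:rp}(i)]
Take $i'=i$ and $j'=j$ in the last condition of \eqref{eq:rp}. With i.i.d.\ columns, it reads $[\E(\Pi_{ki}\Pi_{\ell i})]^2=0$ for $k\ne\ell$. Together with the first two conditions, this is Assumption~\ref{as:ip}(i). Moreover, $\E\norm{\pi_i}^4\le m\sum_k\E(\Pi_{ki}^4)=O(m)$.
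\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rp}(ii)]
Let $\Pi_{ki}:=\sqrt{\lambda_n/m}\,B_ir_{ki}$, where the $B_i$ are now Bernoulli with mean $1/\lambda_n$, the $r_{ki}$ are uniform on $\{-1,1\}$, and all are independent. The columns are i.i.d., with
\[
\E(\Pi_{ki}^2)=1/m,\qquad \E(\Pi_{ki}^4)=\lambda_n/m^2=O(1/m),\qquad \kappa_n=\lambda_n .
\]
Independence gives $\E(\Pi_{ki}^2\Pi_{kj}^2)=m^{-2}$. The other three expectations in \eqref{eq:rp} vanish because each contains the sign $r_{ki}$ exactly once. So $\Pi$ belongs to RP.

Take $X_i=1$ and $e_i\sim N(0,1)$, so that $V_0=1$. The number of non-zero columns is $M:=\sum_iB_i$, and $M\lambda_n/n\rightarrow_p1$ since $n/\lambda_n\to\infty$. Given the $B_i$ with $M\ge1$, the $m$ coordinates of $\Pi X$ are independent, and each is zero with probability at most $1/2$. Thus $\Pi X\ne0$ with probability tending to one, and in that case
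\[
\tilde\beta_{OLS}-\hat\beta_{OLS}=(w-X/n)^Te,\qquad w:=\Pi^T\Pi X/\norm{\Pi X}^2 .
\]
The entries of $w$ sum to one and at most $M$ of them are non-zero, so $\norm{w}^2\ge1/M$. Given $\Pi$, the variable $T_n:=\sqrt m\,(\tilde\beta_{OLS}-\hat\beta_{OLS})$ is therefore centered normal with variance
\[
m\norm{w}^2-\frac mn\ \ge\ \frac mM-\frac mn\ =\ \frac{m\lambda_n}{n}\{1+o_p(1)\}-o(1).
\]
Along a subsequence, this exceeds some constant $\tau^2>1$ with probability tending to one. Hence $\liminf\Pr(|T_n|\le1)\le\Pr(|N(0,\tau^2)|\le1)<\Pr(|N(0,1)|\le1)$.
\end{proof}

\end{document}
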